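# Sharp Error Bound for the Auxiliary Measure Method with Balanced Log-concave Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The auxiliary measure method couples two measures $\nu_1,\nu_2$ through the optimal transport (OT) maps that reach them from a third measure $\mu$. An, Lei and Gu bounded the resulting quadratic cost $\mathcal C$ by $\mathcal C^{1/2}\le W+2d$, where $W$ is the Wasserstein distance between $\nu_1$ and $\nu_2$, and $d$ is the distance from $\mu$ to their geodesic. We prove that
$$\mathcal C-W^2\le K\,d^{4/3}W^{2/3}$$
when $\mu$ is uniform on a convex body containing both supports, with $K$ depending only on the dimension. The estimate extends to log-concave densities on the body that satisfy a midpoint condition, which we call balance; $K$ then also depends on the balance constant. It improves the order of the earlier bound both for $d\ll W$ and for $W\ll d$. For these measures it also strengthens the recent one-third stability theorem for Brenier maps by a factor that vanishes with $d$. On the cube in dimension at least two, it is attained up to a constant for all small $d$ and $W$. For unrestricted $\mu$, the bound $W+2d$ is best possible.

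**Keywords:** Optimal transport, Auxiliary measure, Linearized optimal transport, Quantitative stability

## 1 Introduction

A discrete OT problem between measures with $m$ and $n$ atoms is a linear program (LP) with $mn$ unknowns. An, Lei and Gu [2] proposed to approximate it by two semi-discrete problems with $m+n$ unknowns in total. This paper studies how much accuracy is lost in doing so.

**The Auxiliary Measure Method** Fix an absolutely continuous measure $\mu$, and let $T_k$ be the OT map from $\mu$ to $\nu_k$ for the squared Euclidean cost. Then $\tilde\pi=(T_1,T_2)_\#\mu$ is a transport plan between $\nu_1$ and $\nu_2$, with cost
$$\mathcal C=\int|T_1-T_2|^2\,d\mu .$$
Let $W$ be the Wasserstein distance between $\nu_1$ and $\nu_2$, and let $d$ be the distance from $\mu$ to a geodesic joining them. The main theorem of [2] states that $W\le\mathcal C^{1/2}\le W+2d$.

**Two Regimes** When $d\ll W$, this error bound is of first order in $d$, although the optimal plan is a minimizer and one may hope for a higher order. The difficulty is that OT maps to discrete measures are discontinuous. When $W\ll d$, the bound does not tend to zero with $W$. The sharp stability theorems of 2026 [14,8,15,19] give $\mathcal C^{1/2}\lesssim W^{1/3}$ for log-concave $\mu$ and bounded targets, but they gain nothing when $d$ is small.

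**The Proposed Estimate** Suppose that $\mu$ is uniform on a convex body that contains both supports. More generally, $\mu$ may be log-concave and balanced on that body (Definition 1). We show that a single inequality, $\mathcal C-W^2\le Kd^{4/3}W^{2/3}$, governs both regimes. It implies, for $d,W>0$,
$$\mathcal C^{1/2}\le W+K\,d\,\min\Big\{\frac dW,\frac Wd\Big\}^{1/3}.\tag{1}$$
No regularity is required of $\nu_1,\nu_2$, and $K$ depends neither on the number of atoms nor on the shape of the body.

**Contribution** **(i)** We prove this estimate for balanced log-concave auxiliary measures on a convex body containing both supports. **(ii)** For balanced measures that are not log-concave, we prove the same estimate when $d\le W$, and the bound $\mathcal C\le Kd^{3/2}W^{1/2}$ when $W\le d$. **(iii)** We show that the estimate in (i) is sharp in both parameters on the cube in dimension at least two, and that it fails if the hypothesis on $\mu$, or the one on the supports, is dropped.

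## 2 Related Work

The quantity $\mathcal C^{1/2}$ is the linearized OT distance of Wang et al. [20]. It is also the length of a generalized geodesic in the sense of Ambrosio, Gigli and Savaré [1]; see Nenna and Pass [13]. Moosmüller and Cloninger [12] bound its error for near shifts and scalings of a fixed measure. When an OT map is Lipschitz, quadratic bounds on the excess cost are available, as in Manole et al. [9]. The semiconcavity computation of [1, Thm. 7.3.2] gives $\mathcal C-W^2\le d^2/(t(1-t))$ when the nearest point of the geodesic has time $t$. This degenerates at the endpoints, which is where [2] places the auxiliary measure in practice.

A second line of work bounds $\mathcal C$ in terms of the distance between the targets alone. For bounded targets, Delalande and Mérigot [6] obtained the exponent $1/6$ for densities bounded above and below on a convex body. Mérigot [11] obtained $1/4$ for bounded, compactly supported densities, and Wang and Wang [18] extended this to further sources. The sharp exponent $1/3$ in $W$ appears in the OpenAI preprint [14] for uniform measures on convex bodies. It was extended to log-concave sources by Letrouit and Manole [8], Ruan [15], and Wang and Wang [19].

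For balanced log-concave measures, our result replaces the constant in the one-third theorem by $Kd^{2/3}$. Since bounded targets can be dilated and translated into the body, it also recovers that theorem for these measures. It does not cover the unbounded sources of [15,19], and it lacks the polynomial dimension dependence of [19]. To our knowledge, neither the joint estimate nor its matching lower bound was known.

Several earlier ideas enter the proof. That one long displacement of a monotone map forces long displacements on a ball is the principle behind the $L^\infty$ estimate of Bouchitté, Jimenez and Rajesh [3]. Averaged regularity of convex potentials is used in [5,11,18], and Lemma 2 is a variable-scale estimate of this kind. Lemma 4 starts from McCann's Jacobian argument [10]. It plays the role that weighted Bochner inequalities play in [8,19], and those papers also integrate along a path of targets. The new ingredients are the localization to the scale of the displacement and a finite perturbation of the source, which avoids linearizing the Monge–Ampère equation.

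## 3 Optimal Transport Theory

Let $\Omega\subset\mathbb R^D$ be a convex body, that is, a compact convex set with nonempty interior. Write $\mathcal P(\Omega)$ for the probability measures on it and $\mathcal W$ for the 2-Wasserstein distance. The norm and inner product of $L^2(\mu)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle_\mu$, and $|E|$ is the volume of a set $E$.

**Brenier Maps** Let $\mu,\nu\in\mathcal P(\Omega)$ with $\mu$ absolutely continuous. The optimal plan is unique and is induced by a map $T=\nabla\psi$ with $\psi$ convex [4]. Replacing $\psi$ by the supremum of its tangent planes with slopes in $\Omega$, we may assume that $\psi$ is finite on $\mathbb R^D$ and that all its subgradients lie in $\Omega$. We call such a function a *potential*. We use three classical facts.

- **(F1)** The map $\nu\mapsto T$ is continuous from $\mathcal P(\Omega)$ to $L^2(\mu)$ [17, Cor. 5.23].
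- **(F2)** The geodesic between two absolutely continuous measures consists of absolutely continuous measures [10].
- **(F3)** Let $\varphi$ be convex on $\mathbb R^D$, with Alexandrov Hessian $\nabla^2\varphi$. Then $\int h(\nabla\varphi)\det\nabla^2\varphi\,dy\le\int h\,dy$ for Borel $h\ge0$. If $\nabla\varphi$ pushes a density $g$ to a density $f$, then $g=f(\nabla\varphi)\det\nabla^2\varphi$ a.e. on $\{g>0\}$ [10, Sec. 4].

**Distance to the Geodesic** Let $(A_1,A_2)$ be an optimal coupling of $\nu_1,\nu_2$, and let $\gamma_t$ be the law of $(1-t)A_1+tA_2$. Set
$$W=\mathcal W(\nu_1,\nu_2),\qquad d=\min_{0\le t\le1}\mathcal W(\mu,\gamma_t),\qquad \mathcal C=\|T_1-T_2\|^2 .$$
If there are several geodesics, any one may be used.

**Theorem 1 (An, Lei and Gu [2, Thm. 3]).** *For every absolutely continuous $\mu$ with finite second moment, $W\le\mathcal C^{1/2}\le W+2d$.*

**The Error Bound** We now restrict the auxiliary measure.

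**Definition 1 (Balanced Measure).** *Let $\Lambda\ge1$. A measure $\mu\in\mathcal P(\Omega)$ is $\Lambda$-balanced if it has a Borel density $\rho:\Omega\to[0,\infty)$ such that*
$$\rho(x)\le\Lambda\,\rho\Big(\frac{x+z}2\Big)\qquad\text{for all }x,z\in\Omega .$$

The uniform measure is $1$-balanced. A density with $\sup\rho\le\Lambda\inf\rho$ is $\Lambda$-balanced. If $g\ge0$ is concave and $k>0$, a density proportional to $g^k$ is log-concave and $2^k$-balanced.

**Theorem 2.** *Let $\mu$ be $\Lambda$-balanced on a convex body $\Omega\subset\mathbb R^D$, and let $\nu_1,\nu_2\in\mathcal P(\Omega)$. There is a constant $K$, depending only on $D$ and $\Lambda$, with the following properties.*

*(a) If $\rho$ is log-concave, then*
$$0\le\mathcal C-W^2\le K\,d^{4/3}W^{2/3}.\tag{2}$$

*(b) Without log-concavity, (2) holds when $d\le W$, and $\mathcal C\le Kd^{3/2}W^{1/2}$ when $W\le d$.*

The proof is in the supplement below. Inequality (1) follows from (2), because $\mathcal C^{1/2}-W$ is at most both $(\mathcal C-W^2)/(2W)$ and $(\mathcal C-W^2)^{1/2}$. The constant is not optimized and grows quickly with $D$. When $d$ and $W$ are comparable, Theorems 1 and 2 have the same order. The next result shows that the order in (2) is correct for every ratio $d/W$.

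**Theorem 3.** *Let $D\ge2$ and let $\mu$ be uniform on $\Omega=[-1,1]^D$. There is $c>0$, depending only on $D$, such that for all $a,b\in(0,1]$ there are finitely supported $\nu_1,\nu_2\in\mathcal P(\Omega)$ with*
$$d\le a,\qquad W\le b,\qquad \mathcal C-W^2\ge c\,a^{4/3}b^{2/3}.$$

In this setting, Theorem 2 then forces $d$ and $W$ to be comparable to $a$ and $b$. We make no optimality claim for the second bound in Theorem 2(b). Finally, some hypothesis on $\mu$ is necessary.

**Proposition 1.** *Let $D=2$ and $a,b>0$. Over all compactly supported, absolutely continuous $\mu$ and all finitely supported $\nu_1,\nu_2$ with $d\le a$ and $W\le b$, the supremum of $\mathcal C^{1/2}$ is $b+2a$.*

From now on, $K$ and $c$ denote positive constants that depend only on $D$ and $\Lambda$ and may change from line to line.

## 4 Consequences for the Algorithm

**The Restricted LP** The method of [2] ends by solving the LP on a set of pairs that is meant to contain the support of $\tilde\pi$. If it does, then $\tilde\pi$ is feasible, and all our upper bounds hold for the solution of that LP. As in Theorem 1, the maps $T_1,T_2$ are taken to be exact.

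**Choice of the Auxiliary Measure** The first strategy in [2] takes for $\mu$ the law from which $\nu_1$ was sampled. The second target need not lie in $\Omega$, and the following corollary allows this.

**Corollary 1.** *Let $\mu$ be $\Lambda$-balanced on $\Omega$, let $\nu_1\in\mathcal P(\Omega)$, and let $\nu_2$ be supported in $z+s\Omega$ for some $z\in\mathbb R^D$ and $s>0$. Then*
$$\mathcal C-W^2\le K\,s\,(\operatorname{diam}\Omega)^{2/3}\,\mathcal W(\mu,\nu_1)^{4/3}.$$

*Proof.* We have
$$\mathcal C-W^2=2\big(\mathbb E\langle A_1,A_2\rangle-\langle T_1,T_2\rangle_\mu\big).\tag{3}$$
Pushing $\nu_2$ forward by $y\mapsto(y-z)/s$ transforms $A_2$ and $T_2$ in the same way, and so divides (3) by $s$. We may therefore assume $\nu_2\in\mathcal P(\Omega)$ and $s=1$. In both cases of Theorem 2(b), $\mathcal C-W^2\le Kd^{4/3}(\operatorname{diam}\Omega)^{2/3}$. Finally, $d\le\mathcal W(\mu,\nu_1)$. ∎

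Suppose that $\nu_1$ is the empirical measure of $m$ independent samples from $\mu$ and that $D\ge5$. Then $\mathbb E\,\mathcal W^2(\mu,\nu_1)=O(m^{-2/D})$ by [7, Thm. 1]. The expected excess cost is thus $O(m^{-4/(3D)})$, uniformly over $\nu_2$ in a fixed bounded set. Theorem 1 gives $O(m^{-1/D})$. The second strategy in [2], a Gaussian mixture, is not covered by Theorem 2.

## 5 Extremal Examples

### 5.1 Proof of Theorem 3

Put $\mathcal E=\mathcal C-W^2$ and $\delta=\mathcal W(\mu,\nu_1)\ge d$. Let $0<\lambda\le1/4$.

**First Family** Fix an even function $\eta\in C_c^\infty(B(0,1))$ with $\|\nabla^2\eta\|_{\rm op}\le1/2$ and $\eta(u)=\kappa u_1u_2$ near $0$, where $\kappa>0$. Let $Z$ be the set of $z\in\{0\}\times2\lambda\mathbb Z^{D-1}$ with $B(z,\lambda)\subset\Omega$. Its cardinality is comparable to $\lambda^{1-D}$. Set
$$T_1=\nabla\Big(\frac{|x|^2}2+\lambda^2\sum_{z\in Z}\eta\Big(\frac{x-z}\lambda\Big)\Big),\qquad T_2=\operatorname{sign}(x_1)e_1,\qquad \nu_k=(T_k)_\#\mu .$$
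Both maps are gradients of convex functions. The map $T_1$ is an odd diffeomorphism of $\mathbb R^D$ that is the identity outside $\Omega$, so it preserves $\Omega$. It moves a mass at most $K\lambda$ by a distance at most $K\lambda$. Hence $\delta\le K\lambda^{3/2}$.

Let $\tau$ be the first coordinate of $T_1$. It is odd and a.e. nonzero, so $(T_1,\operatorname{sign}(\tau)e_1)$ couples $\nu_1$ and $\nu_2$. By (3),
$$\mathcal E\ge2\int\big(|\tau|-\tau\operatorname{sign}x_1\big)\,d\mu .$$
The integrand is nonnegative. At $x=z+\lambda u$ with $u$ near $0$, we have $\tau=\lambda(u_1+\kappa u_2)$. This has the sign opposite to $x_1=\lambda u_1$ on a fixed open set of $u$. Each ball therefore contributes at least $c\lambda^{D+1}$, and $\mathcal E\ge c\lambda^2$.

**Second Family** This is a three-atom example of the type introduced in [14]. Take the potentials
$$\max\{|x_1|,\lambda\}\qquad\text{and}\qquad\max\{|x_1|,\lambda(1+x_2)\}.$$
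Both targets give mass $(1-\lambda)/2$ to each of $\pm e_1$. The remaining mass $\lambda$ sits at $0$ for $\nu_1$ and at $\lambda e_2$ for $\nu_2$. Thus $W\le\lambda^{3/2}$. The symmetric difference of the two middle cells has measure $\lambda/2$, and $|T_1-T_2|\ge1$ on it. Hence $\mathcal E\ge\lambda/2-\lambda^3\ge\lambda/4$.

**Change of Scale** Divide $\Omega$ into $k^D$ equal cubes. Let $\Phi:\Omega\to\Omega$ be the coordinatewise zigzag map that sends each small cube onto $\Omega$ by a similarity of ratio $k$. It is $k$-Lipschitz. For $\alpha\in\mathcal P(\Omega)$, let $\alpha^{(k)}$ be the average of its images under the $k^D$ inverse similarities. Then $\mu^{(k)}=\mu$ and $\Phi_\#\alpha^{(k)}=\alpha$, so
$$\mathcal W(\alpha^{(k)},\beta^{(k)})\ge\mathcal W(\alpha,\beta)/k .$$
Copying an optimal plan into each cube attains equality. In particular, the copies of $T_1,T_2$ are the new OT maps, and $(\delta,W,\mathcal E)$ becomes $(\delta/k,W/k,\mathcal E/k^2)$.

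Choose $L_0\ge\operatorname{diam}\Omega$, depending only on $D$, such that $\delta\le L_0\lambda^{3/2}$ in the first family. Put
$$k=\Big\lceil\frac{2L_0}{\max(a,b)}\Big\rceil,\qquad \lambda=\frac14\Big(\frac{\min(a,b)}{\max(a,b)}\Big)^{2/3}.$$
Rescale the first family if $a\le b$, and the second otherwise. In both cases $\delta\le a/2$, $W\le b/2$ and $\mathcal E\ge ca^{4/3}b^{2/3}$. By (F1), these three quantities are continuous in $(\nu_1,\nu_2)$. Approximation by finitely supported measures completes the proof. ∎

### 5.2 Necessity of the Hypotheses

*Proof of Proposition 1.* Theorem 1 gives the upper bound. Let $0<\varepsilon<\min(a,b)$ and $\ell=2a+2b-\varepsilon$. On a circle of length $n\ell$, with $n$ large, let $\nu_1$ be uniform on the arc positions $j\ell$ and $\nu_2$ uniform on the positions $j\ell+b$. Let $\mu$ be uniform on small equal discs centred at the positions $j\ell-a$.

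Chords are shorter than arcs, so $W\le b$, and $d\le\mathcal W(\mu,\nu_1)\le a$ if the discs are small enough. On the $j$th disc, the nearest atom of $\nu_1$ is at $j\ell$ and the nearest atom of $\nu_2$ is at $(j-1)\ell+b$. The nearest-atom maps respect the masses, so they are optimal. Hence $\mathcal C^{1/2}$ is the chord of an arc of length $\ell-b=b+2a-\varepsilon$. Let $n\to\infty$ and then $\varepsilon\to0$. ∎

The support condition in Theorem 2 is also needed. In the first family, dilating $\nu_2$ by a large factor $s$ multiplies $\mathcal E$ by $s$, by (3), whereas $d^{4/3}W^{2/3}=O(s^{2/3})$.

## 6 Conclusions

For a balanced log-concave auxiliary measure on a convex body containing both supports, the excess cost of the auxiliary measure method is at most a constant times $d^{4/3}W^{2/3}$. This order is attained on the cube in every dimension $D\ge2$. The geodesic bound of [2] and the one-third stability law are thus, for these measures and up to constants, consequences of one inequality. The best dependence of the constant on the dimension is not determined here.

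## Supplement: Proof of Theorem 2

Throughout, $\mu$ is $\Lambda$-balanced on $\Omega$. For $z\in\Omega$ and Borel $E\subset\Omega$, the change of variables $x\mapsto(x+z)/2$ gives $\mu((z+E)/2)\ge2^{-D}\Lambda^{-1}\mu(E)$. The same substitution gives $\mu((z+E)/2)\ge2^{-D}\Lambda^{-1}\rho(z)|E|$. Consequently, for $z\in\Omega$, $s>0$ and every convex body $V\subset\Omega$,
$$\mu(B(z,2s))\le2^D\Lambda\,\mu(B(z,s)),\qquad \sup_V\rho\le2^D\Lambda\,\frac{\mu(V)}{|V|}.\tag{4}$$

For a potential $\psi$ with $T=\nabla\psi$, and a differentiability point $x$, define
$$\mathcal B_\psi(x,y)=\psi(y)-\psi(x)-\langle T(x),y-x\rangle .$$
This is nonnegative and convex in $y$.

Let $\mathcal M(\alpha,\beta)$ be the maximum of $\mathbb E\langle X,Y\rangle$ over couplings of $\alpha$ and $\beta$. It is attained exactly by the optimal plans. If $\nu=T_\#\mu$ and $G:\Omega\to\Omega$ is Borel, then
$$0\le\mathcal M(G_\#\mu,\nu)-\langle G,T\rangle_\mu\le\int\mathcal B_\psi(x,G(x))\,d\mu .\tag{5}$$
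The first inequality holds because $(G,T)$ is a coupling. The second follows from $\mathcal M(G_\#\mu,\nu)\le\int\psi(G)\,d\mu+\int\psi^*(T)\,d\mu$ and $\psi^*(T(x))=\langle x,T(x)\rangle-\psi(x)$.

### A. The Local Scale of a Potential

For a potential $\psi$ and $x\in\Omega$, set
$$r(x)=\sup\Big\{|p-y|-\tfrac14|x-y|\;:\;y\in\Omega,\ p\in\partial\psi(y)\Big\}.$$
The function $r$ is $\frac14$-Lipschitz, and $r(x)\ge|T(x)-x|$.

**Lemma 1.** *The following hold.*

*(i) $\|r\|\le K\|T-\mathrm{id}\|$.*

*(ii) If $x\in\Omega$, $y\in\mathbb R^D$ and $p\in\partial\psi(y)$, then $|p-x|\le3\big(r(x)+|y-x|\big)$.*

*(iii) If $x,y\in\Omega$, then $\psi(y)\ge\psi(x)+\langle x,y-x\rangle+\frac14|y-x|^2-2r(x)^2$.*

*Proof.* (i) Suppose $r(x)>\lambda>0$. There are $y\in\Omega$ and $p\in\partial\psi(y)$ with $\ell:=|p-y|>\lambda+|x-y|/4$. The midpoint $m=(y+p)/2$ lies in $\Omega$, and $x\in B(m,5\ell)$. At a differentiability point $z\in B(m,\ell/4)$, monotonicity of $\partial\psi$ gives
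$$\langle T(z)-z,z-y\rangle\ge\langle p-z,z-y\rangle=\frac{\ell^2}4-|z-m|^2\ge\frac{3\ell^2}{16}.$$
Since $|z-y|\le3\ell/4$, we obtain $|T(z)-z|\ge\ell/4>\lambda/4$.

By Vitali's covering lemma, there are disjoint balls $B(m_j,5\ell_j)$ of this kind such that the balls $B(m_j,25\ell_j)$ cover $\{r>\lambda\}$. By (4),
$$\mu(r>\lambda)\le K\sum_j\mu\big(B(m_j,\ell_j/4)\big)\le K\,\mu\big(|T-\mathrm{id}|>\lambda/4\big).$$
Integrate against $2\lambda\,d\lambda$.

(ii) Let $m=(x+p)/2\in\Omega$ and $q\in\partial\psi(m)$. By the definition of $r$, $|q-m|\le r(x)+|p-x|/8$. Monotonicity gives $\langle p-q,y-m\rangle\ge0$. Hence the difference of these two vectors is no longer than their sum, that is,
$$|(p-x)-(q-m)-(y-x)|\le|(y-x)-(q-m)| .$$
Therefore $|p-x|\le2|q-m|+2|y-x|\le2r(x)+\frac14|p-x|+2|y-x|$, which proves (ii).

(iii) Put $\ell=|y-x|$. Every subgradient at $x_s=x+s(y-x)$, $0\le s\le1$, is within $r(x)+s\ell/4$ of $x_s$. Integrating along the segment,
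$$\psi(y)-\psi(x)-\langle x,y-x\rangle\ge\tfrac38\ell^2-r(x)\ell\ge\tfrac14\ell^2-2r(x)^2.\qquad∎$$

Since $\mathcal B_\psi(x,y)\le\langle p-T(x),y-x\rangle$ for $p\in\partial\psi(y)$, part (ii) also gives
$$\mathcal B_\psi(x,y)\le2r(x)^2+5|y-x|^2.\tag{6}$$

The next lemma shows that $\psi$ has a second-order remainder on average, even if $T$ is discontinuous.

**Lemma 2.** *Let $R\ge r$ be $\frac14$-Lipschitz on $\Omega$, and let $0<\theta\le1/6$. For differentiability points $x\in\Omega$, define*
$$U_x=\Omega\cap\overline B(x,7R(x)),\qquad N(x)=\sup_{p,q\in U_x}\mathcal B_\psi\big(x,x+\theta(p-q)\big).$$
*Then*
$$\int N\,d\mu\le K\theta^2\|R\|^2,\tag{7}$$
$$\mathcal B_\psi(x,y)\le N(x)+\frac{|y-x|^2}{2\theta}\qquad\text{for all }y\in\mathbb R^D.\tag{8}$$

*Proof.* We have $N=0$ where $R=0$. By Vitali's lemma, cover $\{R>0\}$ by balls $B(x_j,R_j)$, where $R_j=R(x_j)>0$ and the balls $B(x_j,R_j/5)$ are disjoint. Put $V_j=\Omega\cap\overline B(x_j,10R_j)$. If $x\in\Omega\cap B(x_j,R_j)$, then $U_x\subset V_j$. Also $R\ge R_j/2$ on $\Omega\cap B(x_j,R_j/5)$, so (4) gives $\sum_jR_j^2\mu(V_j)\le K\|R\|^2$. For (7) it therefore suffices to prove
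$$\int_{V_j}\sup_{e\in V_j-V_j}\mathcal B_\psi(x,x+\theta e)\,d\mu\le K\theta^2R_j^2\,\mu(V_j).\tag{9}$$

Let $v,v+a_1,\dots,v+a_D$ be the vertices of a simplex of maximal volume in $V_j$. Replacing the vertex $v+a_i$ by $v+\sum_lt_la_l$ multiplies the volume by $|t_i|$. Hence
$$V_j\subset P:=v+\sum_i[-1,1]\,a_i,\qquad |P|\le2^DD!\,|V_j|,\qquad V_j-V_j\subset\operatorname{conv}\{\pm2Da_i\}.$$
Put $h=2D\theta$. Since $\mathcal B_\psi(x,\cdot)$ is convex and nonnegative, the supremum in (9) is at most $\sum_i\Delta_i(x)$, where
$$\Delta_i(x)=\psi(x+ha_i)+\psi(x-ha_i)-2\psi(x)\ge0 .$$

A convex function $g$ on $\mathbb R$ satisfies
$$\int_{-1}^1\big[g(s+h)+g(s-h)-2g(s)\big]\,ds\le h^2\operatorname*{osc}_{[-1-h,\,1+h]}g',$$
because the integrand equals $\int(h-|s-u|)_+\,g''(du)$. Apply this to $\psi$ along each segment of $P$ parallel to $a_i$. All points involved are within $KR_j$ of $x_j$. By Lemma 1(ii), so are the subgradients at these points. As $|a_i|\le20R_j$, the oscillation is at most $KR_j^2$. Thus $\int_P\Delta_i\,dx\le K\theta^2R_j^2|P|$. The second inequality in (4) now gives (9).

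For (8), note that $\psi$ is Lipschitz, so $y\mapsto\mathcal B_\psi(x,y)-|y-x|^2/(2\theta)$ has a maximizer $y$. For $p\in\partial\psi(y)$, the point $y$ remains a maximizer when $\psi$ is replaced by its tangent plane at $y$ of slope $p$. Hence $y-x=\theta(p-T(x))$. By Lemma 1(ii),
$$|p-x|\le3r(x)+3\theta\big(|p-x|+r(x)\big),$$
so $|p-x|\le7r(x)$. Both $p$ and $T(x)$ lie in $U_x$, and the maximum is at most $N(x)$. ∎

Below, $\psi_k$ is a potential for $T_k$, and $r_k$ is its scale function.

### B. Auxiliary Measure Close to the Geodesic

**Proposition 2.** *For all $\nu_1,\nu_2\in\mathcal P(\Omega)$, we have $\mathcal C-W^2\le Kd^{4/3}(d+W)^{2/3}$.*

*Proof.* Choose $t$ with $d=\mathcal W(\mu,\gamma_t)$. By symmetry, assume $t\le1/2$. By gluing, there is $X\sim\mu$, defined jointly with $(A_1,A_2)$, such that $\mathbb E|X-(1-t)A_1-tA_2|^2=d^2$. Apply the identity
$$(1-t)|x-y_1|^2+t|x-y_2|^2=|x-(1-t)y_1-ty_2|^2+t(1-t)|y_1-y_2|^2$$
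to $(x,T_1(x),T_2(x))$ and to $(X,A_1,A_2)$. Optimality gives $\|T_k-\mathrm{id}\|^2\le\mathbb E|X-A_k|^2$. With $H=(1-t)T_1+tT_2-\mathrm{id}$, we obtain
$$\|H\|^2+t(1-t)(\mathcal C-W^2)\le d^2.\tag{10}$$

We claim that for every $0<\theta\le1/6$,
$$\mathcal C-W^2\le K\theta^2(d+W)^2+8d^2/\theta.\tag{11}$$
If $t\ge\theta/4$, this follows from (10). Suppose $t<\theta/4$, and use Lemma 2 with $\psi=\psi_2$ and $R=r_2$. The point $T_1(x)$ is the midpoint of
$$y=x+\frac{2H(x)}{1-t}\qquad\text{and}\qquad y'=x+\frac{2t}{1-t}\big(x-T_2(x)\big).$$
Since $2t/(1-t)\le\theta$, we have $y'=x+\theta(x-q)$ for some $q\in[x,T_2(x)]\subset U_x$. Hence $\mathcal B_{\psi_2}(x,y')\le N(x)$. By (8), $\mathcal B_{\psi_2}(x,y)\le N(x)+8|H(x)|^2/\theta$. Convexity gives
$$\mathcal B_{\psi_2}(x,T_1(x))\le N(x)+4|H(x)|^2/\theta .$$
By (3) and (5), $\mathcal C-W^2$ is at most twice the integral of the left side. Lemma 1(i) gives $\|r_2\|\le K\mathcal W(\mu,\nu_2)\le K(d+W)$. Now (7) and (10) prove (11).

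Take $\theta=\frac16(d/(d+W))^{2/3}$ if $d>0$, and let $\theta\to0$ if $d=0$. ∎

### C. Perturbing the Auxiliary Measure

For $0<\theta\le1/6$, move $\mu$ a fraction $\theta$ of the way to $\nu_1$:
$$G=(1-\theta)\,\mathrm{id}+\theta T_1,\qquad\sigma=G_\#\mu\in\mathcal P(\Omega).$$

**Lemma 3.** *If $\rho$ is log-concave, then $\sigma\le L\mu$, where $L=(1-\theta)^{-D}\Lambda^{2\theta}\le1+K\theta$.*

*Proof.* Monotonicity of $T_1$ gives $|G(x)-G(x')|\ge(1-\theta)|x-x'|$. Thus $G$ pushes Lebesgue measure on $\Omega$ to a measure with density at most $(1-\theta)^{-D}$. Write $G(x)=(1-2\theta)x+2\theta m$ with $m=(x+T_1(x))/2$. Log-concavity and balance give
$$\rho(G(x))\ge\rho(x)^{1-2\theta}\rho(m)^{2\theta}\ge\Lambda^{-2\theta}\rho(x).$$
Therefore $\sigma(E)\le\Lambda^{2\theta}\int_\Omega(\mathbf 1_E\rho)(G(x))\,dx\le L\mu(E)$. ∎

**Lemma 4.** *Let $\rho$ be log-concave and let $\nu\in\mathcal P(\Omega)$ be absolutely continuous. Let $Q_0$ and $Q_1$ be the OT maps from $\nu$ to $\mu$ and to $\sigma$. Then*
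$$\|Q_1-Q_0\|^2_{L^2(\nu)}\le K\theta\,\big(\mathcal W^2(\mu,\nu)+\mathcal W^2(\mu,\nu_1)\big).$$

*Proof.* Let $Y\sim\nu$, $X_k=Q_k(Y)$ and $\bar X=(X_0+X_1)/2\in\Omega$.

*Step 1: the law of $\bar X$ is at most $\sqrt L\,\mu$.* Write $Q_k=\nabla\varphi_k$ and $\varphi=(\varphi_0+\varphi_1)/2$, and let $g$ be the density of $\nu$. By (F3) and Lemma 3, $\nu$-a.e.,
$$g\le\big[L\,\rho(Q_0)\rho(Q_1)\det\nabla^2\varphi_0\,\det\nabla^2\varphi_1\big]^{1/2}\le\sqrt L\,\rho(\nabla\varphi)\det\nabla^2\varphi .$$
The last step uses log-concavity of $\rho$ and of the determinant. The integral inequality in (F3), with $h=\mathbf 1_E\rho$, gives $\mathbb P(\bar X\in E)\le\sqrt L\,\mu(E)$.

*Step 2: a strongly convex minorant.* Let $\psi$ be a potential for the OT map $T$ from $\mu$ to $\nu$, with scale function $r$. Define
$$\chi(y)=\sup_{x\in\Omega}\Big\{\psi(x)+\langle x,y-x\rangle+\tfrac14|y-x|^2-2r(x)^2\Big\}.$$
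The function $\chi(y)-|y|^2/4$ is convex. Put $w=\psi-\chi$. Lemma 1(iii) and the choice $x=y$ show that $0\le w\le2r^2$ on $\Omega$. Strong convexity gives
$$\tfrac18\,\mathbb E|X_1-X_0|^2\le\mathbb E\chi(X_0)+\mathbb E\chi(X_1)-2\,\mathbb E\chi(\bar X).\tag{12}$$

*Step 3: the three expectations.* Write $\mu(f)=\int f\,d\mu$. First,
$$\mathbb E\chi(X_0)=\mu(\psi)-\mu(w).$$
Second, convexity of $\chi$ and $\chi\le\psi$ on $\Omega$ give
$$\mathbb E\chi(X_1)=\mu(\chi\circ G)\le(1-\theta)\big(\mu(\psi)-\mu(w)\big)+\theta\,\mu(\psi\circ T_1).$$
Third, $Y=\nabla\psi(X_0)$ almost surely, by uniqueness of the optimal plan. Hence $\psi(\bar X)\ge\psi(X_0)+\frac12\langle Y,X_1-X_0\rangle$. The first inequality in (5) gives
$$\mathbb E\langle Y,X_1-X_0\rangle=\mathcal M(\sigma,\nu)-\langle\mathrm{id},T\rangle_\mu\ge\theta\,\langle T_1-\mathrm{id},T\rangle_\mu .$$
Together with Step 1 and $w\ge0$, this yields
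$$2\,\mathbb E\chi(\bar X)\ge2\mu(\psi)+\theta\,\langle T_1-\mathrm{id},T\rangle_\mu-2\sqrt L\,\mu(w).$$

Substituting the three estimates in (12),
$$\tfrac18\,\mathbb E|X_1-X_0|^2\le\theta\int\mathcal B_\psi(x,T_1(x))\,d\mu+\big(2\sqrt L-2+\theta\big)\,\mu(w).$$
By (6), $w\le2r^2$ and $L\le1+K\theta$, the right side is at most $K\theta(\|r\|^2+\|T_1-\mathrm{id}\|^2)$. Lemma 1(i) finishes the proof. ∎

### D. Targets Close to Each Other

**Proposition 3.** *Let $\nu_1,\nu_2\in\mathcal P(\Omega)$ and $S=W+\max_k\mathcal W(\mu,\nu_k)$. Then $\mathcal C\le KS^{3/2}W^{1/2}$. If $\rho$ is log-concave, then $\mathcal C\le KS^{4/3}W^{2/3}$.*

*Proof.* We may assume $W>0$. By (F1), we may also assume that $\nu_1,\nu_2$ are absolutely continuous. By (F2), each $\gamma_s$ is then absolutely continuous. It belongs to $\mathcal P(\Omega)$, and $\mathcal W(\mu,\gamma_s)\le S$.

Keep $G$ and $\sigma$ as in Part C. Let $Q_0^s,Q_1^s$ be the OT maps from $\gamma_s$ to $\mu$ and to $\sigma$, and put $Y_s=(1-s)A_1+sA_2$. The pair $(Q_1^s(Y_s),Y_{s'})$ couples $\sigma$ and $\gamma_{s'}$. Thus, for all $s,s'\in[0,1]$,
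$$\mathcal M(\sigma,\gamma_{s'})\ge\mathcal M(\sigma,\gamma_s)+(s'-s)\,\mathbb E\langle Q_1^s(Y_s),A_2-A_1\rangle .$$
So $s\mapsto\mathcal M(\sigma,\gamma_s)$ is convex and Lipschitz, and its derivative is a.e. the displayed slope. The same holds for $\mu$ and $Q_0^s$. By Cauchy–Schwarz, the function $f(s)=\mathcal M(\sigma,\gamma_s)-\mathcal M(\mu,\gamma_s)$ satisfies
$$f(0)-f(1)\le W\sup_s\|Q_1^s-Q_0^s\|_{L^2(\gamma_s)}\le K\,W\theta^\beta S.\tag{13}$$
In general we take $\beta=0$, using
$$\|Q_1^s-Q_0^s\|_{L^2(\gamma_s)}\le\mathcal W(\gamma_s,\sigma)+\mathcal W(\gamma_s,\mu)\le3S .$$
If $\rho$ is log-concave, Lemma 4 allows $\beta=1/2$.

On the other hand, (5) gives
$$f(0)\ge\theta\,\langle T_1-\mathrm{id},T_1\rangle_\mu,\qquad f(1)\le\theta\,\langle T_1-\mathrm{id},T_2\rangle_\mu+\int\mathcal B_{\psi_2}(x,G(x))\,d\mu .$$
Apply Lemma 2 with $\psi=\psi_2$ and $R=\max(r_1,r_2)$. We have $G(x)=x+\theta(T_1(x)-x)$, and both $x$ and $T_1(x)$ lie in $U_x$. By (7) and Lemma 1(i), the last integral is at most $K\theta^2S^2$. Combining this with (13),
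$$\langle T_1-\mathrm{id},\,T_1-T_2\rangle_\mu\le K\big(\theta^{\beta-1}WS+\theta S^2\big).$$
Exchange the indices $1$ and $2$ and add the two inequalities. The left sides sum to $\|T_1-T_2\|^2$, so
$$\mathcal C\le K\big(\theta^{\beta-1}WS+\theta S^2\big)\qquad\text{for all }0<\theta\le1/6 .$$
Choose $\theta=\frac16(W/S)^{1/(2-\beta)}$. This gives $\mathcal C\le KS^{3/2}W^{1/2}$ for $\beta=0$, and $\mathcal C\le KS^{4/3}W^{2/3}$ for $\beta=1/2$. ∎

*Proof of Theorem 2.* The lower bound holds because $\tilde\pi$ is a transport plan. If $d\le W$, Proposition 2 gives (2) for every balanced $\mu$. If $W\le d$, then $S\le d+2W\le3d$, and Proposition 3 gives the remaining statements in (a) and (b). ∎
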